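# On obstructions to definable solutions of constraint satisfaction problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Przybyłek showed that all solvable definable constraint satisfaction problems over a countable structure have equivariant solutions exactly when its automorphism group is extremely amenable. We fix one finite template and ask what can obstruct an equivariant solution. For Taylor templates, the tractable side of the CSP dichotomy, there are only three obstructions: finite Galois groups, linear equations, and configurations that we call odd paradoxes. (1) Without odd paradoxes, for instance over amenable groups or ω-categorical structures without the strict order property, the first two obstructions give an exact criterion. This criterion is valid for all Taylor templates if and only if there is no odd paradox. (2) Over any countable structure, equivariant solvability for 2SAT and for linear equations over all prime fields implies it for every Taylor template. (3) Among countable discrete groups, one three-element template characterises those without a non-abelian free subgroup.

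## 1 Introduction

When the variables of an infinite constraint satisfaction problem (CSP) fall into finitely many orbits, a machine can try all assignments that are constant on orbits. This procedure is correct provided that every solvable problem has such a solution. Klin, Kopczyński, Ochremiak and Toruńczyk [11] proved this for problems definable over the ordered rationals. Przybyłek [17], building on [3, 10], showed that it holds over a countable structure if and only if the automorphism group is extremely amenable.

That theorem concerns all kinds of constraints at once. In an application the kind is usually fixed: clauses, equations, colourings. We therefore fix a *template* $\mathcal D$, that is, a finite relational structure with finite signature and domain $D$. We also fix a countable structure $\mathcal A$ of atoms, and give $G=\mathrm{Aut}(\mathcal A)$ the topology of pointwise convergence.

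A *$G$-set* is a set with an action of $G$ whose stabilisers are open. An *equivariant instance* is a $G$-set of variables with invariant relations in the signature of $\mathcal D$. It is *definable* if it has finitely many orbits of variables and of constraints. A *solution* is a homomorphism to $\mathcal D$, and it is *equivariant* if it is constant on orbits.

**Axiom DEF($\mathcal D$).** *Every solvable definable instance of $\mathcal D$ has an equivariant solution.*

Our question is: for what reasons can this axiom fail?

**Example 1.1 (A swap).** Over atoms with equality, join each pair $(a,b)$ of distinct atoms to $(b,a)$. This graph is 2-colourable, but has no equivariant 2-colouring. A group of order two is responsible.

**Example 1.2 (Arcs of a circle).** For odd $n\ge3$, let $\mathcal T_n$ be the template on $\{-1,0,1\}$ with the relations $x\le y$, $x=-y$ and
$$R_n=\{(x_1,\dots,x_n)\neq(0,\dots,0) : x_i+x_{i+1}\le0\text{ for all } i \text{ modulo } n\}.$$
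Since $n$ is odd, every tuple of $R_n$ has negative sum. Hence $\mathrm{sgn}(x_1+\dots+x_k)$ is a symmetric polymorphism for every $k$, and solutions can be averaged over any finite group.

Now let the atoms be $\mathbb Q/\mathbb Z$ with its cyclic order. Take a variable $x_{ab}$ for the arc from $a$ to $b\ne a$. Require $x_{ab}=-x_{ba}$, and $R_3(x_{ab},x_{bc},x_{ca})$ for cyclically ordered $a,b,c$. We get a solution by assigning $1$ to the arcs that contain a fixed irrational point, and $-1$ to the others. An equivariant solution would be constant, hence zero, and would violate $R_3$.

We call the first phenomenon a *Galois group* and the second an *odd paradox*. Linear equations modulo a prime supply a third. We prove that for Taylor templates there is no fourth.

More precisely, suppose that $G$ has no odd paradox and $\mathcal D$ is Taylor. Then DEF($\mathcal D$) holds if and only if $\mathcal D$ has polymorphisms invariant under the Galois groups of degree at most $|D|$, and the axiom holds for the linear equations that $\mathcal D$ encodes (Theorem 3.7). The absence of odd paradoxes is also necessary for this criterion to hold for all Taylor templates (Theorem 3.9). Over arbitrary countable atoms, it follows that 2SAT and linear equations together test all Taylor templates (Theorem 3.8).

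The closest earlier work concerns compactness of a fixed template in set theory without choice [18]. Kátay, Tóth and Vidnyánszky [9] separated Taylor templates from the others by averaging solutions over a locally finite abelian group. Compactness is provable in ZF exactly for templates of width 1 [15, 18, 19], and Li, Shah, Snodgrass, Thornton and Zhou [15] separated the principles given by two-element templates. For finite groups, fixed points are linked to cyclic and symmetric polymorphisms in [1, 7]. Our task is to find fixed points for infinite groups that need not be approximated by finite ones. We use Zhuk's strong subalgebras [21] and the propagation method of Barto and Kozik [2, 12]. The templates $\mathcal T_n$ are variations on an example of Kun [14].

Section 2 describes the obstructions, and Section 3 proves that there are no others. Section 4 treats discrete groups. We work in ZFC.

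## 2 Atoms and templates

Two observations will be used without comment. First, by compactness of $D^{V/G}$, Axiom DEF($\mathcal D$) extends from definable instances to all equivariant instances $V$ (compare [17]). Second, it passes to every open subgroup $H$, because an $H$-instance $V$ induces the $G$-instance $G\times_HV$, a disjoint union of copies of $V$. In particular, instances with parameters get solutions with the same parameters.

Unless they are infinite powers, our algebras are finite and idempotent. Subuniverses are nonempty. We write $\mathrm{HS}(\mathbf B)$ for the quotients of subalgebras of $\mathbf B$, and $\mathrm{Alg}(\mathcal D)$ for the core of $\mathcal D$ with its idempotent polymorphisms.

An algebra is *Taylor* if it has a weak near-unanimity term. Equivalently, its HS contains no two-element algebra whose operations are all projections [16]. A template is Taylor if its algebra is. These templates are tractable, and the others are NP-complete [5, 20].

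An algebra is *$p$-affine* if its universe can be identified with $\mathbb Z_p^k$, $k\geq1$, so that $x+y=z+u$ is invariant and $x-y+z$ is a term. Let $\Pi(\mathcal D)$ be the set of primes $p$ for which $\mathrm{HS}(\mathrm{Alg}(\mathcal D))$ contains a $p$-affine algebra. A template has *bounded width* if and only if it is Taylor and $\Pi(\mathcal D)=\emptyset$ [2, 21]. We put
$$\mathrm{2SAT}=(\{-1,1\};\ x\le y,\ x=-y),\qquad \mathrm{Lin}_p=(\mathbb Z_p;\ x+y=z,\ x=1).$$

**Definition 2.1 (System).** A *system* over $\mathbf B$ is a closed $G$-invariant subuniverse of $\mathbf B^X$, where $X$ is a $G$-set. We write $\mathrm{Fix}(\mathbf B)$ if every system over $\mathbf B$ has a point fixed by $G$.

By taking preimages, $\mathrm{Fix}(\mathbf B)$ passes to $\mathrm{HS}(\mathbf B)$.

**Lemma 2.2.** *DEF($\mathcal D$) is equivalent to $\mathrm{Fix}(\mathrm{Alg}(\mathcal D))$.*

*Proof.* We may assume that $\mathcal D$ is a core. The solutions of a solvable instance form a system, which gives one direction.

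Conversely, let $S\subseteq D^X$ be a system. The continuous maps $S\to D$, with pointwise relations, form an equivariant instance. It is solved by evaluation at a point, so it has an equivariant solution $h$. After composing with an automorphism of $\mathcal D$, we may assume that $h$ sends each constant map to its value. The point $s(x)=h(\mathrm{pr}_x)$ is fixed by $G$.

Let $r_1,\dots,r_m$ list the restrictions of members of $S$ to a finite set $Y$. The maps that factor through this restriction form a copy of $\mathcal D^m$, on which $h$ is an idempotent polymorphism $t$. Then $s|_Y=t(r_1,\dots,r_m)$ is one of the $r_i$. Since $S$ is closed, $s\in S$. ∎

**Remark 2.3.** Suppose that $\mathcal D$ is not Taylor. Then DEF($\mathcal D$) gives a fixed point in every nonempty closed invariant subset of $2^X$. Any set of solutions can be coded in this way, so the axiom holds for all templates and we are in the situation of [17]. This is the counterpart of the hardness theorem in [9].

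**Definition 2.4 (Galois group).** A *Galois group* of $\mathcal A$ is a finite group $F=H/N$, where $N\trianglelefteq H$ are open subgroups of $G$. Its *degree* is the least size of a set on which it acts faithfully. An operation $t\colon D^F\to D$ is *$F$-invariant* if
$$t((a_{hf})_{f\in F})=t((a_f)_{f\in F})\quad\text{for all }h\in F.$$

Subgroups of Galois groups are Galois groups. A template has an $F$-invariant polymorphism if and only if its algebra has an $F$-invariant term. A $p$-affine algebra has no $\mathbb Z_p$-invariant term, since its $p$ equal coefficients would have to sum to the identity.

**Lemma 2.5 (Necessary conditions).**

1. *DEF($\mathcal D$) implies that $\mathcal D$ has an $F$-invariant polymorphism for every Galois group $F$.*
2. *For a $p$-affine algebra $\mathbf B$, $\mathrm{Fix}(\mathbf B)$ is equivalent to DEF($\mathrm{Lin}_p$). Thus DEF($\mathcal D$) implies DEF($\mathrm{Lin}_p$) for all $p\in\Pi(\mathcal D)$.*

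*Proof.* (1) For $F=H/N$, let $H$ permute the coordinates of $\mathcal D^F$. This instance is solved by a projection, and its equivariant solutions are the $F$-invariant polymorphisms.

(2) A system over $\mathbf B$ is a closed invariant affine subspace of $\mathbb Z_p^{X\times\{1,\dots,k\}}$. So it is a system over $\mathrm{Alg}(\mathrm{Lin}_p)$, whose operations are the affine combinations.

Conversely, take a solvable instance of $\mathrm{Lin}_p$ and interpret it in $B$, reading the constant $1$ as some $b\neq0$. Its solutions form a system over $\mathbf B$. Compose a fixed point with a linear functional that sends $b$ to $1$. ∎

**Definition 2.6 (Odd paradox).** A *signed poset* is a $G$-set with an invariant partial order and an equivariant order-reversing involution $a\mapsto-a$. An element $a$ is *balanced* if $a\le-ga$ and $-a\le ha$ for some $g,h\in G$.

For odd $n\ge3$, an *$n$-paradox* is a sequence $a_1,\dots,a_n$ of balanced elements such that $a_i\le-a_{i+1}$ for all $i$ modulo $n$, and $a_i\ne-a_i$ for some $i$. An *odd paradox* is an $n$-paradox for some such $n$, in some signed poset.

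In Example 1.2, the arcs ordered by inclusion form a signed poset, and the arcs $ab,bc,ca$ form a 3-paradox.

**Lemma 2.7.** *DEF($\mathcal T_n$) holds if and only if $G$ has no $n$-paradox.*

*Proof.* Given a poset with an order-reversing involution, choose a linear extension. Let $\mathrm{sg}(a)$ be $1$, $0$ or $-1$ according as $a$ is above, equal to or below $-a$ in that extension. This map commutes with negation. It is monotone, because $a\le b$ implies $-b\le-a$.

Given an $n$-paradox, regard its signed poset as an instance of $\mathcal T_n$, with $R_n$ imposed on the translates of $(a_1,\dots,a_n)$. The map $\mathrm{sg}$ solves it. An equivariant solution would vanish on balanced elements, so there is none.

Conversely, suppose that there is no $n$-paradox, and let $S\ne\emptyset$ be the set of solutions of an instance. The functions $\pm\mathrm{pr}_x$ on $S$, ordered pointwise, form a signed poset. Put $a\preceq b$ if $a\le gb$ for some $g$. Negation reverses this preorder, and fixes exactly the equivalence classes of balanced elements.

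Apply $\mathrm{sg}$ to the poset of equivalence classes. The resulting assignment $x\mapsto\mathrm{sg}[\mathrm{pr}_x]$ is equivariant and respects all the required equations and inequalities. If it vanished on all variables of an $R_n$-constraint, their projections would form an $n$-paradox. ∎

**Proposition 2.8.** *There is no odd paradox in any of the following cases:*

1. *$G$ is amenable as a topological group;*
2. *$G$ is a torsion group, or $\mathcal A$ is ω-categorical without the strict order property;*
3. *DEF(2SAT) holds.*

*Proof.* (1) The solutions of a solvable instance of $\mathcal T_n$ carry an invariant probability measure. Assign to each variable the sign of its expected value. This is an equivariant solution, since tuples in $R_n$ have negative sum.

(2) Here no invariant order on a $G$-set has $a<ga$. For torsion groups this is clear. In the ω-categorical case, choose a tuple $c$ of atoms whose stabiliser fixes $a$. The relation $\{(hc,h'c):ha\le h'a\}$ would be a definable preorder with an infinite strictly increasing chain.

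For balanced $a$ we have $a\le-ga\le gha$, so equality holds and $-a$ lies in the orbit of $a$. A paradox therefore gives a chain $a_1\le g_2a_2\le\dots\le g_na_n\le g_1a_1$, whose steps are translates of $a_i\le-a_{i+1}$. All steps must be equalities. Since $n$ is odd, $a_i=-a_i$ for every $i$, a contradiction.

(3) The elements $a\ne-a$ of a signed poset form an instance of 2SAT, solved by $\mathrm{sg}$. If one of them is balanced, there is no equivariant solution. ∎

## 3 The axiom in the absence of odd paradoxes

### 3.1 Strong subuniverses

We recall Zhuk's terminology [21]. A subuniverse $U$ *absorbs* $\mathbf B$ with a term $t$ if $t(U,\dots,U,B,U,\dots,U)\subseteq U$ for every position of $B$. A subuniverse is *strong* if it has one of the following types.

- *$\mathrm{BA}(t)$:* it absorbs with the binary term $t$.
- *Central:* it absorbs, and for $a\notin U$ the subuniverse generated by $(\{a\}\times U)\cup(U\times\{a\})$ omits $(a,a)$.
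- *PC:* it is $B$, or a block of a congruence whose quotient is a product of polynomially complete algebras without proper binary absorbing, central or projective subuniverses.

The last definition will enter only through the facts below, and through the observation that it treats all blocks of a congruence alike. Note also that a nonempty intersection of a central subuniverse with a subalgebra is central in that subalgebra.

**(Z1)** A Taylor algebra with at least two elements has a proper strong subuniverse or a $p$-affine quotient [21, Theorem 3.3 and Lemma 3.4].

**(Z2)** Let $R\le\mathbf B_1\times\mathbf B_2$ be subdirect, and let $C\le\mathbf B_2$ have type $\tau$. Then $R\cap(B_1\times C)$ has type $\tau$ in $R$. Its first projection has type $\tau$ in $\mathbf B_1$, provided that $\tau\ne\mathrm{PC}$ or $\mathbf B_1$ has no proper central subuniverse [21, Theorem 3.5]. In particular, preimages under surjective homomorphisms keep their type.

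**(Z3)** Pairwise intersecting subuniverses of an algebra, each central or PC, have a common element [21, Theorem 3.7]. Subuniverses of one type $\mathrm{BA}(t)$ always have a common element, by repeated application of $t$.

By (Z2) and compactness, (Z3) also applies to arbitrary families of sets $\{s\in S:s(x)\in C\}$, where $S\le\mathbf B^X$ is closed and subdirect and the sets $C$ have the stated types.

The next lemma is a form of the familiar principle that consistent absorbing reductions preserve solutions [12, 20]. We prove the form that we need.

**Lemma 3.1.** *Let $\mathbf B$ be Taylor and $R\le\mathbf B^n$. If $U,V$ are central in $R$ and $\mathrm{pr}_iU=\mathrm{pr}_iV$ for all $i$, then $U\cap V\neq\emptyset$.*

*Proof.* Put $B_i=\mathrm{pr}_iU$, replace $R$ by $R\cap\prod B_i$, and use induction on $\sum|B_i|$. If all $B_i$ are singletons, we are done. Otherwise it suffices to find subuniverses $C_i\subseteq B_i$, at least one of them proper, such that $U\cap\prod C_i$ and $V\cap\prod C_i$ both project onto every $C_i$.

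*Case 1: some $\mathbf B_i$ has a proper strong subuniverse.* Choose a type $\tau$ that occurs in this way, preferring BA to central and central to PC.

A *tree formula* is a conjunction of constraints $U(z_1,\dots,z_n)$ and $V(z_1,\dots,z_n)$ whose incidence graph is a tree, where position $i$ holds a variable of sort $i$. Since $U$ and $V$ are subdirect, any value of one variable extends to a solution.

It is enough to find subuniverses $E_i$, at least one proper, such that every tree formula has a solution with all variables of sort $i$ in $E_i$. Indeed, start from $C_i=E_i$ and iterate
$$C_i\leftarrow \mathrm{pr}_i\Big(U\cap\prod C_j\Big)\cap\mathrm{pr}_i\Big(V\cap\prod C_j\Big).$$
Each iterate is the set of values of a root in such solutions of a tree formula, so it is nonempty. The limit is as required.

If $\tau=\mathrm{BA}(t)$, let one $E_i$ be proper of this type, put $E_j=B_j$ elsewhere, and apply (Z3) to the solutions of the formula.

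Otherwise consider the pairs $(i,C)$ with $C$ proper of type $\tau$ in $\mathbf B_i$. Draw an arrow $(i,C)\to(j,C')$ if
$$C'=\mathrm{pr}_j\{w\in W:w_i\in C\}\ne B_j\quad\text{for some }W\in\{U,V\}.$$
By (Z2), such a set $C'$ has type $\tau$. Let $\mathcal E$ be a strongly connected component that no arrow leaves.

We claim that $(i,C),(i,C')\in\mathcal E$ implies $C\cap C'\neq\emptyset$. If $C\ne C'$, take a directed path between the pairs, with sorts $i=i_0,\dots,i_m=i$ and relations $W_1,\dots,W_m$. The algebra
$$Q=\{(r_1,\dots,r_m)\in R^m: r_k(i_k)=r_{k+1}(i_k)\text{ for }1\le k<m\}$$
contains the diagonal. So the conditions $r_k\in W_k$ are central in $Q$, and the conditions $r_1(i)\in C$ and $r_m(i)\in C$ have type $\tau$. The last two can be met together on the diagonal. Either one can be met together with all conditions $r_k\in W_k$, by subdirectness. By (Z3) all can be met at once, and then $r_m(i)\in C\cap C'$.

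Put $E_i=\bigcap\{C:(i,C)\in\mathcal E\}$, an empty intersection being $B_i$. In a tree formula, consider two conditions $z\in C$ and $z'\in C'$ coming from $\mathcal E$. Propagating $C$ along the path from $z$ to $z'$ gives either a full domain or a member of $\mathcal E$. In both cases the result meets $C'$. So the conditions are pairwise satisfiable, and (Z3) finishes this case.

*Case 2: no $\mathbf B_i$ has a proper strong subuniverse.* Call an algebra in the variety of $\mathbf B$ *linear* if it has an abelian group structure for which $x+y=z+u$ is invariant. Its terms have the form $\sum e_jx_j$, with endomorphisms $e_j$ summing to the identity. A weak near-unanimity term $w$ has the form $c\sum x_j$, for an integer $c$ that acts invertibly [21, Lemma 4.1]. Iterating $w$ and identifying variables gives $x-y+z$. Hence subuniverses are cosets, and finite products, subalgebras and quotients of linear algebras are linear.

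A linear algebra has no proper absorbing subuniverse. If $b$ lies in an absorbing coset and $a$ is arbitrary, then the coset contains each $b+e_j(a-b)$, and hence contains $a$.

Let $\lambda_i\colon\mathbf B_i\to\mathbf M_i$ be the greatest linear quotient. By (Z1) it is nontrivial whenever $|B_i|>1$. Put $\mathbf M=\prod\mathbf M_i$ and $\lambda=\prod\lambda_i$. By absorption, $\lambda(U)=\lambda(R)=\lambda(V)$. Choose $\nu$ in this set and put $C_i=\lambda_i^{-1}(\nu_i)$.

Fix $i$. For $a\in B_i$, the set $Q_a=\{\lambda(u):u\in U,\ u_i=a\}$ is a coset of a subgroup $L_a$ of $M$. For a term $t$ acting as $\sum e_jx_j$ we have
$$L_{t(a_1,\dots,a_k)}\supseteq\sum_j e_jL_{a_j}.$$
In particular $L_{w(a,b,\dots,b)}\supseteq L_a+L_b$, so there is a greatest subgroup $L$ among the $L_a$. The same inclusions show that $\{a:L_a=L\}$ is a subuniverse absorbing with $w(x,y,\dots,y)$. It is therefore all of $B_i$.

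Thus $a\mapsto Q_a$ is a homomorphism to the linear algebra $\mathbf M/L$, and it factors through $\lambda_i$. Since $\nu\in Q_a$ for some $a\in C_i$, this holds for all $a\in C_i$. So $U\cap\prod C_j$ projects onto $C_i$. The same argument applies to $V$. ∎

### 3.2 A fixed point theorem

**Theorem 3.2.** *Suppose that $G$ has no odd paradox. Let $\mathbf B$ be a Taylor algebra with an $F$-invariant term for every Galois group $F$ of degree at most $|B|$. If $\mathrm{Fix}$ holds for all $p$-affine algebras in $\mathrm{HS}(\mathbf B)$, for all $p$, then $\mathrm{Fix}(\mathbf B)$ holds.*

The proof occupies this subsection. Take a counterexample $\mathbf B$ of least size. The hypotheses pass to $\mathrm{HS}(\mathbf B)$, so all smaller algebras in that class satisfy $\mathrm{Fix}$.

By compactness, every system contains a minimal one. The projection of a minimal system to an orbit of variables is minimal, and so is its image over a quotient of $\mathbf B$. By idempotence, a minimal system with a fixed point is a singleton. Applying these remarks to each orbit gives:

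**(∗)** A system over $\mathbf B$ whose coordinate projections are all proper has a fixed point.

They also give a minimal system $S\le\mathbf B^X$ without a fixed point, where $X$ is a single orbit. In particular $X$ is countable. By (∗), $S$ is subdirect. The algebra $\mathbf B$ is simple, because the image of $S$ over a smaller quotient is both subdirect and a singleton.

By hypothesis $\mathbf B$ is not $p$-affine, so by (Z1) it has a proper strong subuniverse. Write
$$[x,C]=\{s\in S:s(x)\in C\},\qquad C^{xy}=\mathrm{pr}_y[x,C].$$
For every proper subuniverse $C$, minimality gives $\bigcap_x[x,C]=\emptyset$. By (Z3), no proper subuniverse is binary absorbing. Let $\tau$ be the central type if $\mathbf B$ has a proper central subuniverse, and PC otherwise. In the latter case every singleton is PC, because $\mathbf B$ is simple.

On the proper subuniverses of type $\tau$, draw the arrows $C\to C^{xy}$ whenever $C^{xy}\ne B$. This makes sense by (Z2). Fix a strongly connected component $\mathcal C$ that no arrow leaves.

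A *literal* is a pair $(x,C)\in X\times\mathcal C$. Two literals $(x,C)$ and $(y,E)$ *conflict* if $[x,C]\cap[y,E]=\emptyset$. The graph of conflicts is $G$-invariant and has two properties.

**(C1)** Every literal $(x,C)$ conflicts with a translate $(y,C)$ and with a literal $(x,E)$.

The first assertion follows from (Z3) and transitivity of $X$. For the second, take $E=C^{yx}$.

**(C2)** If the connected component of $(x,C)$ contains no literal at $z$, then $C^{xz}=B$.

Otherwise $(z,C^{xz})$ is a literal, and each of its neighbours is a neighbour of $(x,C)$.

Call $\mathcal C$ *tight* if $[x,C]=[y,C^{xy}]$ whenever $C\in\mathcal C$ and $C^{xy}\ne B$. We shall show that failure of tightness makes the conflict graph bipartite, that bipartiteness implies tightness, and that tightness yields a fixed point.

**Lemma 3.3.** *If $\mathcal C$ is not tight, then the conflict graph is bipartite.*

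*Proof.* We turn an odd cycle of conflicts into an odd paradox.

A *walk* is any sequence $\alpha=(x_0,\dots,x_k)$ of variables, and $\bar\alpha$ is its reverse. We concatenate walks when the second starts where the first ends. Let $\varphi_\alpha$ be the composite of the maps $C\mapsto C^{x_ix_{i+1}}$. It sends $\mathcal C\cup\{B\}$ into itself and fixes $B$. Moreover $[x_0,C]\subseteq[x_k,\varphi_\alpha(C)]$, and
$$\varphi_\alpha(C)\cap E=\emptyset\iff C\cap\varphi_{\bar\alpha}(E)=\emptyset.\tag{1}$$

Put $I(\alpha)=\varphi_\alpha(\mathcal C)\setminus\{B\}$, and call $\alpha$ *live* if this set is nonempty. By (1) and (C1), the reverse of a live walk is live. Translation does not change $\varphi_\alpha$. Since $X$ is transitive and $\mathcal C$ is strongly connected, a walk from any given variable can take any member of $\mathcal C$ to any other. In particular, any two live walks can be joined into a live walk, after translating the second and inserting a connecting walk.

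Let $\rho$ be the least size of $I(\alpha)$ for live $\alpha$. Call $\alpha$ *deep* if $|I(\alpha)|=|I(\bar\alpha)|=\rho$. Extending a walk at either end cannot increase $|I|$, so a live walk containing a deep walk is deep. Deep walks exist: join a walk with $|I|=\rho$ to its reverse.

For a walk ending at $x$, define an integer-valued function on $S$ by
$$\chi(\alpha)=\sum_{C\in I(\alpha)}\mathbf 1_{[x,C]}.$$
If $\alpha$ is deep, then
$$\chi(\alpha)\le\chi(\alpha\gamma)\ \text{ for live }\alpha\gamma,\qquad \chi(\gamma\alpha)=\chi(\alpha)\ \text{ for live }\gamma\alpha.\tag{2}$$
Indeed, minimality of $\rho$ makes $\varphi_\gamma$ a bijection from $I(\alpha)$ to $I(\alpha\gamma)$ in the first case, and gives $I(\gamma\alpha)=I(\alpha)$ in the second.

A *cut* is a pair $(\alpha,\beta)$ of deep walks such that $\alpha\beta$ is live. It *carries* the literals $(x,C)$, where $x$ is the end of $\beta$ and $C\in I(\alpha\beta)$. Put
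$$d_{\alpha,\beta}=\chi(\alpha)-\chi(\bar\beta).$$
These functions form a signed poset under the pointwise order, since each depends on one variable and $-d_{\alpha,\beta}=d_{\bar\beta,\bar\alpha}$.

Suppose that cuts $(\alpha,\beta)$ and $(\alpha',\beta')$ carry conflicting literals $(x,C)$ and $(x',C')$. Then $C^{xx'}$ misses $C'\in I(\beta')$. By (1), the walk $\alpha\beta\,(x,x')\,\overline{\beta'}$ is live. So (2) gives
$$\chi(\alpha)\le\chi(\alpha\beta)\le\chi(\overline{\beta'}).$$
Symmetrically, $\chi(\alpha')\le\chi(\bar\beta)$. Hence
$$d_{\alpha,\beta}+d_{\alpha',\beta'}\le0,\tag{3}$$
and this sum is not identically zero if $\chi(\alpha)\ne\chi(\alpha\beta)$.

By (C1) and (3), every $d=d_{\alpha,\beta}$ satisfies $d\le-gd$ for some $g$. The same applies to $-d$, so $d$ is balanced.

Finally, every literal $(x,C)$ is carried by a cut with $\chi(\alpha)\ne\chi(\alpha\beta)$. Take a deep $\alpha$ and $E\in I(\alpha)$. Choose $\beta$ to carry $E$ through a step that witnesses failure of tightness, then through a deep walk, and then to $C$. Translate the cut so that it ends at $x$. The summand of $\chi(\alpha)$ belonging to $E$ strictly increases along $\beta$, and no summand decreases.

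Choosing such cuts along an odd cycle of conflicts gives an odd paradox by (3). ∎

The two remaining steps share a construction. We cannot choose equivariantly between conflicting literals, so we copy each variable once for every local choice.

A *menu* consists of an invariant partition of the literals into classes $K$, each a union of connected components, and of finite nonempty sets $\Omega_K$ with $g\Omega_K=\Omega_{gK}$. Each member of $\Omega_K$ must be a conflict-free subset of $K$, have an open stabiliser, and contain a literal at every variable that occurs in $K$. Put $\Omega=\prod_K\Omega_K$. For $\omega\in\Omega$, let $\omega|x$ be its restriction to the finitely many classes in which $x$ occurs.

**Lemma 3.4.** *For every menu there is an equivariant map $\omega\mapsto s_\omega$ from $\Omega$ to $S$ such that $s_\omega(x)$ depends only on $x$ and $\omega|x$.*

*Proof.* Let $\hat X$ be the $G$-set of all pairs $(x,\omega|x)$. Let $\hat S$ consist of those $u\in B^{\hat X}$ for which $x\mapsto u(x,\omega|x)$ belongs to $S$ for every $\omega$. This is a system. It is subdirect, since it contains the diagonal points $u(x,\eta)=s(x)$ for $s\in S$.

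Impose the requirement $u(x,\eta)\in C$ whenever $(x,C)\in\eta_K$ for some $K$. Every variable of $\hat X$ receives a requirement. If they can all be met, they define a system to which (∗) applies, and its fixed point gives the desired map.

By (Z3), it suffices to meet two requirements, say those given by $(x,C)\in\eta_K$ and $(y,E)\in\theta_{K'}$. If the literals do not conflict, use a diagonal point. Otherwise $K=K'$ and $\eta_K\neq\theta_K$. Let $Z$ be the set of variables that do not occur in $K$. By (C2), both $[x,C]$ and $[y,E]$ project onto $B$ at every $z\in Z$.

We claim that some $s\in[x,C]$ and $s'\in[y,E]$ agree on $Z$. Suppose first that $\tau$ is central. For finite $Z_0\subseteq Z$, the projections of these two sets are central in $\mathrm{pr}_{Z_0}S$ by (Z2). They meet by Lemma 3.1, and compactness gives the claim. If $\tau$ is PC, fix $s_0\in S$. The set $[x,C]$ and the sets $[z,\{s_0(z)\}]$ for $z\in Z$ meet pairwise, so they have a common point $s$. Obtain $s'$ in the same way.

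Define $u(z,\zeta)=s'(z)$ if $z\notin Z$ and $\zeta_K=\theta_K$, and $u(z,\zeta)=s(z)$ otherwise. Every $\omega$ reads either $s$ or $s'$ from $u$. So $u\in\hat S$, and it meets both requirements. ∎

**Lemma 3.5.** *If the conflict graph is bipartite, then $\mathcal C$ is tight.*

*Proof.* Take the connected components as classes, and let $\Omega_K$ consist of the two sides of $K$. This is a menu by (C1). The product of the uniform measures on $\Omega$ is invariant, and the map of Lemma 3.4 is continuous. Thus $S$ carries an invariant probability measure.

Let $S_0$ be the closure of the union of the supports of all such measures. If $s_j\in\mathrm{supp}\,\mu_j$ and $t$ is a term, then $t(s_1,\dots,s_k)$ lies in the support of the invariant measure $t_*(\mu_1\times\dots\times\mu_k)$. So $S_0$ is a system, and $S_0=S$ by minimality.

For an invariant $\mu$, the number $\mu[x,C]$ does not depend on $x$ and does not decrease along arrows. It is therefore constant on $\mathcal C$. For $C,C^{xy}\in\mathcal C$, the open set $[y,C^{xy}]\setminus[x,C]$ is then null for every invariant measure. Since $S_0=S$, it is empty. ∎

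**Lemma 3.6.** *If $\mathcal C$ is tight, then $S$ has a fixed point.*

*Proof.* Write $x\sim y$ if $R_{xy}=\{(s(x),s(y)):s\in S\}$ is the graph of a bijection. This is an invariant equivalence relation.

Suppose that $C\in\mathcal C$ and $C^{xy}\ne B$. By tightness, every $(a,b)\in R_{xy}$ satisfies $a\in C\iff b\in C^{xy}$. Connectedness in the bipartite graph $R_{xy}$ induces a congruence on each copy of $\mathbf B$, and neither congruence is full. By simplicity both are the equality relation, so $x\sim y$. In particular, conflicting literals have equivalent variables.

For each equivalence class $Y$, put $K=Y\times\mathcal C$. Choose $x\in Y$, and let $\Omega_K$ consist of the sets
$$\{(y,C^{xy}):y\in Y\},\qquad C\in\mathcal C.$$
This family does not depend on $x$. All literals in one of its members define the same subset of $S$, so we have a menu. Apply Lemma 3.4 and put $\Sigma_Y=\{s_\omega|_Y:\omega\in\Omega\}$. Then $g\Sigma_Y=\Sigma_{gY}$. Since $s_\omega|_Y$ depends only on $\omega_K$,
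$$\prod_Y\Sigma_Y\subseteq S.\tag{4}$$

Fix a class $Y$ and $x\in Y$, and let $H$ be the setwise stabiliser of $Y$. It acts by automorphisms on $\mathrm{pr}_YS$, which has $|B|$ elements. The stabiliser of $x$ lies in the kernel $N$ of this action. Hence $F=H/N$ is a Galois group of degree at most $|B|$. Take an $F$-invariant term $t$ and $\sigma\in\Sigma_Y$. The point $\sigma^*=t((f\sigma)_{f\in F})$ is fixed by $H$.

Choose representatives $g$ of the cosets in $G/H$. For $f\in F$, define $s_f$ by $s_f|_{gY}=g(f\sigma)$. These points belong to $S$ by (4). The point $t((s_f)_{f\in F})\in S$ restricts to $g\sigma^*$ on each $gY$. Since $H$ fixes $\sigma^*$, this point is fixed by $G$. ∎

Lemmas 3.3 and 3.5 show that $\mathcal C$ is tight. Lemma 3.6 then contradicts the choice of $S$, which proves Theorem 3.2. ∎

### 3.3 Characterisation theorems

**Theorem 3.7 (The axiom for one template).** *Suppose that $G$ has no odd paradox and $\mathcal D$ is Taylor. Then DEF($\mathcal D$) holds if and only if both of the following hold:*

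- **(Gal)** *$\mathcal D$ has an $F$-invariant polymorphism for every Galois group $F$ of degree at most $|D|$;*
- **(Lin)** *DEF($\mathrm{Lin}_p$) holds for every $p\in\Pi(\mathcal D)$.*

*Proof.* Necessity is Lemma 2.5. Sufficiency follows from Theorem 3.2 together with Lemmas 2.2 and 2.5(2). ∎

For templates of bounded width, (Lin) is vacuous. So over amenable groups, and over the other structures in Proposition 2.8, the axiom for such a template is settled by finitely many finite groups.

**Theorem 3.8 (Test templates).** *Let $\mathcal A$ be any countable structure.*

1. *The axiom holds for all templates of bounded width if and only if it holds for 2SAT and all Galois groups are trivial.*
2. *The axiom holds for all Taylor templates if and only if it holds for 2SAT and for $\mathrm{Lin}_p$ for every prime $p$.*

*Proof.* The template 2SAT and the directed cycles have majority polymorphisms, hence bounded width. Each $\mathrm{Lin}_p$ is Taylor. If some Galois group is nontrivial, then some $\mathbb Z_p$ is a Galois group. In that case Lemma 2.5(1) refutes the axiom both for the directed $p$-cycle and for $\mathrm{Lin}_p$.

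This gives necessity in both statements. It also shows that the condition in (2) makes all Galois groups trivial. Sufficiency now follows from Proposition 2.8(3) and Theorem 3.7. ∎

The hypothesis on $G$ in Theorem 3.7 cannot be weakened. Recall that the templates with symmetric polymorphisms of all arities are those solved by the basic linear programming relaxation [13].

**Theorem 3.9 (Characterisation theorem).** *For a countable structure $\mathcal A$, the following are equivalent:*

1. *$\mathrm{Aut}(\mathcal A)$ has no odd paradox;*
2. *DEF($\mathcal D$) holds for every Taylor template satisfying (Gal) and (Lin);*
3. *DEF($\mathcal D$) holds for every template with symmetric polymorphisms of all arities;*
4. *DEF($\mathcal T_n$) holds for every odd $n\ge3$.*

*Proof.* Theorem 3.7 gives (1)⇒(2). A template as in (3) is Taylor and has $F$-invariant polymorphisms for all finite $F$. In particular $\Pi(\mathcal D)=\emptyset$, which gives (2)⇒(3). Example 1.2 gives (3)⇒(4), and Lemma 2.7 gives (4)⇒(1). ∎

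## 4 The case of discrete groups

Every countable discrete group $G$ is the automorphism group of a labelled Cayley graph. All its subgroups are open, so its Galois groups are the finite quotients of its subgroups.

### 4.1 One template detects free subgroups

The following argument is a ping-pong argument, of the kind used for facing triples of half-spaces in [6].

**Theorem 4.1.** *A countable discrete group satisfies DEF($\mathcal T_3$) if and only if it has no non-abelian free subgroup.*

*Proof.* The free group of rank two acts on the trivalent tree through $\mathbb Z_2*\mathbb Z_3$, transitively on oriented edges. The half-trees, with inclusion and complement, form a signed poset in which every element is balanced. The three disjoint half-trees around a vertex form a 3-paradox. So the axiom fails for this group, and for every discrete group containing it.

Conversely, let $a_1,a_2,a_3$ be a 3-paradox. Then $a_i\le-a_j$ for all $i\ne j$. Choose $h_i$ with $-a_i\le h_ia_i$. Applying either $h_i^{-1}$ or the involution gives
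$$h_i^{\pm1}(-a_i)\le a_i.$$
Call a nonempty word $w=h_{i_1}^{\pm1}\cdots h_{i_m}^{\pm1}$ *alternating* if adjacent indices differ. By induction, such a word satisfies $w(-a_{i_m})\le a_{i_1}$.

Suppose that an alternating word represents the identity. Conjugating by $h_k$ with $k\notin\{i_1,i_m\}$ gives another one, beginning and ending with index $k$. A second conjugation does the same for either remaining index. Hence $-a_i\le a_i$ for all $i$. For $i\ne j$ we obtain
$$a_i\le-a_j\le a_j\le-a_i\le a_i.$$
Thus $a_i=-a_i$ for all $i$, a contradiction.

Every nontrivial reduced word in $h_1h_2$ and $h_3h_1h_2h_3^{-1}$ reduces to an alternating word. These two elements therefore generate a free group of rank two. ∎

### 4.2 Unbounded width forces local finiteness

**Theorem 4.2.** *Let $G$ be a countable discrete group without odd paradoxes, for example an amenable or a torsion group. For any template $\mathcal D$, Axiom DEF($\mathcal D$) holds if and only if:*

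1. *$\mathcal D$ has an $F$-invariant polymorphism for every finite quotient $F$ of a subgroup of $G$; and*
2. *$\mathcal D$ has bounded width or $G$ is locally finite.*

*Proof.* Assume (1) and (2). If $\mathcal D$ has bounded width, apply Theorem 3.7. If $G$ is locally finite, take a solution $s$. For each finite subgroup $F$, an $F$-invariant polymorphism applied to $(fs)_{f\in F}$ gives a solution fixed by $F$. Compactness gives one fixed by $G$.

Conversely, assume DEF($\mathcal D$). Lemma 2.5 gives (1). If $\mathcal D$ does not have bounded width, then DEF($\mathrm{Lin}_p$) holds for some $p$, by Lemma 2.5 or Remark 2.3. Suppose that $G$ has an infinite subgroup $H$ generated by a finite set $\Sigma$.

Take a variable $m(\phi)$ for each function $\phi\colon H\to\mathbb Z_p$, with the constraints $m(\phi)+m(\psi)=m(\phi+\psi)$ and $m(\mathbf 1)=1$. Evaluation at a point solves this instance, so it has an $H$-invariant solution $m$.

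We now use a modular version of the flow argument of [4]. There is a $\mathbb Z_p$-valued flow on the Cayley graph of $H$ with net outflow $1$ at every vertex. To achieve this on a finite set, send one unit from each of its vertices to a vertex outside it. Compactness then gives a flow that works everywhere. Writing $\phi_g(x)$ for the flow along the edge $x\to gx$, we get
$$\mathbf 1=\sum_{g\in\Sigma}(\phi_g-g\phi_g).$$
Applying $m$ gives $1=0$. So $G$ is locally finite. ∎

Infinite finitely generated $q$-groups exist for every prime $q$ [8]. Each of them recognises bounded width among small templates.

**Corollary 4.3.** *Let $G$ be an infinite finitely generated discrete $q$-group, and let $|D|<q$. Then DEF($\mathcal D$) holds if and only if $\mathcal D$ has bounded width.*

*Proof.* Necessity follows from Theorem 4.2. Nontrivial finite $q$-groups have degree at least $q$, so (Gal) holds. Sufficiency follows from Proposition 2.8(2) and Theorem 3.7. ∎

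## 5 Conclusions and further work

If the axiom fails for a Taylor template, then (Gal) fails, (Lin) fails, or the group has an odd paradox. Each of these can occur without the other two. Examples are, respectively, 2SAT over $\mathbb Z_2$, the template $\mathrm{Lin}_2$ over an infinite finitely generated 3-group, and $\mathcal T_3$ over the circle.

We have not determined which individual templates satisfy the axiom when an odd paradox is present. A first question is whether a group can have a 5-paradox but no 3-paradox. By Proposition 2.8 and Theorem 4.1, a discrete example would be non-amenable and have no non-abelian free subgroup. It would also be useful to have a structural description of the ω-categorical atoms that satisfy DEF($\mathrm{Lin}_p$). Finally, our proof uses the Axiom of Choice, and we leave open whether Theorem 3.8(2) has a counterpart for compactness principles over ZF.

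## References

1. L. Barto, M. Kozik. Absorbing subalgebras, cyclic terms, and the constraint satisfaction problem. *Log. Methods Comput. Sci.* 8(1), 2012.
2. L. Barto, M. Kozik. Constraint satisfaction problems solvable by local consistency methods. *J. ACM* 61(1), 2014.
3. A. Blass. Prime ideals yield almost maximal ideals. *Fund. Math.* 127, 1986.
4. J. Block, S. Weinberger. Aperiodic tilings, positive scalar curvature, and amenability of spaces. *J. Amer. Math. Soc.* 5, 1992.
5. A. Bulatov. A dichotomy theorem for nonuniform CSPs. *FOCS*, 2017.
6. P.-E. Caprace, M. Sageev. Rank rigidity for CAT(0) cube complexes. *Geom. Funct. Anal.* 21, 2011.
7. C. Carvalho, A. Krokhin. On algebras with many symmetric operations. arXiv:1406.5061.
8. E. S. Golod. On nil-algebras and finitely approximable $p$-groups. *Izv. Akad. Nauk SSSR Ser. Mat.* 28, 1964.
9. T. Kátay, L. M. Tóth, Z. Vidnyánszky. The CSP dichotomy, the axiom of choice, and cyclic polymorphisms. arXiv:2310.00514.
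10. A. Kechris, V. Pestov, S. Todorčević. Fraïssé limits, Ramsey theory, and topological dynamics of automorphism groups. *Geom. Funct. Anal.* 15, 2005.
11. B. Klin, E. Kopczyński, J. Ochremiak, S. Toruńczyk. Locally finite constraint satisfaction problems. *LICS*, 2015.
12. M. Kozik. Solving CSPs using weak local consistency. *SIAM J. Comput.* 50, 2021.
13. G. Kun, R. O'Donnell, S. Tamaki, Y. Yoshida, Y. Zhou. Linear programming, width-1 CSPs, and robust satisfaction. *ITCS*, 2012.
14. G. Kun, M. Szegedy. A new line of attack on the dichotomy conjecture. *European J. Combin.* 52, 2016.
15. A. Li, I. Shah, M. Snodgrass, R. Thornton, R. Zhou. Compactness principles for CSPs and the axiom of choice. arXiv:2609.33873.
16. M. Maróti, R. McKenzie. Existence theorems for weakly symmetric operations. *Algebra Universalis* 59, 2008.
17. M. R. Przybyłek. On amenability of constraint satisfaction problems. arXiv:2003.13108.
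18. D. Rorabaugh, C. Tardif, D. Wehlau. Logical compactness and constraint satisfaction problems. *Log. Methods Comput. Sci.* 13(1), 2017.
19. C. Tardif. Constraint satisfaction problems, compactness and non-measurable sets. arXiv:2508.14838.
20. D. Zhuk. A proof of the CSP dichotomy conjecture. *J. ACM* 67(5), 2020.
21. D. Zhuk. Strong subalgebras and the constraint satisfaction problem. arXiv:2005.00593.
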